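# Beyond Peer Validation: A Prior-Free Truthful Mechanism for Ad Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms can gain last-click credit by delaying their reports. The Peer-Validated Mechanism of An et al. removes this incentive, but it must be told each platform's probability of being last, and with $n$ identical platforms its accuracy is of order $(\ln n)/n$. We show how to avoid both costs when $T$ conversions are settled together and platforms choose their delays without knowing the click-to-conversion times.

Our Edge-Audited Mechanism uses no prior, payments or outside verification. For $T\ge 36$ and every prior that is independent across platforms, immediate reporting is an exactly dominant strategy for maximizing expected credit, and it is the only equilibrium. Accuracy tends to 1 whenever the last click is almost surely unique and the click-time distributions have a common, possibly unknown, right endpoint with at least polynomial mass near it. Given a bounded time window and a density bound, a variant has error $O(T^{-1/\alpha})$ when the mass within $s$ of the endpoint is at least $cs^\alpha$, $\alpha\geq1$. We prove that this rate is optimal. A second mechanism remains truthful under arbitrary correlation and adaptive delays, and has error $\tilde O(T^{-1/4})$ on regular priors whose clicks reach the conversion time.

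## 1 Introduction

Advertisers use attribution to find out which platforms bring them conversions. The usual standard credits the platform that had the last click. When platforms report their own clicks, each can hold a report back in the hope of appearing last.

An, Li, Qi, Yu and Zhang [1] formulated this as a mechanism design problem. Their Peer-Validated Mechanism (PVM) credits a platform when all its peers report before a threshold. PVM is dominant strategy incentive compatible (DSIC). For $n$ independent, identically distributed platforms it is the most accurate DSIC mechanism, with accuracy
$$a_n:=1-\Big(1-\frac1n\Big)n^{-1/(n-1)}.$$

Two difficulties remain. First, $a_2=0.75$, $a_5\approx0.47$ and $a_n\sim(\ln n)/n$, so much of the credit is misplaced. Second, PVM computes its thresholds from the probability $\beta_i$ that platform $i$ is last, and then awards $i$ an expected credit of $\beta_i$. The advertiser must therefore already know the numbers that attribution is meant to measure. Learning them from reports invites manipulation of the learned prior, a problem left open in [1]. This leads to our question: *Can an advertiser who does not know the click-time distributions obtain truthful reports and credit almost every conversion to its true last click?*

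**Main Contribution.** We answer yes under a condition on the *edge* of each click-time distribution, meaning the right endpoint of its support. We make two changes to the formulation of [1]. The advertiser settles $T$ conversions together. Dominance is required for expected credit, which is the platforms' objective in [1], and not separately for every realization of the click times. Table 1 summarizes the results.

*Table 1: Comparison of mechanisms. The class $\mathcal R$ is defined in Section 2.3.*

| Mechanism | Designer knows | Zero delay is dominant for | Accuracy |
|---|---|---|---|
| PVM [1] | the prior | every realization | $a_n$ for identical platforms |
| Blurred EAM | nothing | all product priors, non-adaptive delays | $\to1$ for a common edge with polynomial mass (Theorem 2) |
| Unblurred EAM | a density bound $L$ | product priors on $[-1,0]^n$ with densities $\le L$, non-adaptive delays | $\to1$ for any common edge; optimal error $\Theta(T^{-1/\alpha})$ when tuned to $\mathcal R$ (Theorems 2, 3) |
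| LAM | nothing | all priors, adaptive delays | $1-\tilde O(T^{-1/4})$ for regular priors with edge 0 (Theorem 4) |

The Edge-Audited Mechanism (EAM) starts from the last-click shares and charges each platform for the mean of its $K$ latest reports. A platform does not know in which conversions its clicks were latest, so these conversions act as a random audit of its delays. Under truthful reporting the charges are nearly equal and cancel. Truthfulness is exact, and it holds even if a platform knows all its peers' reports. With larger $K$ it also tolerates bounded side information. The Look-Ahead Mechanism (LAM) handles platforms that watch the batch unfold.

We also show that neither change, nor the edge condition, can simply be dropped.

- With one conversion, no mechanism beats $a_n$ in the worst case, in any equilibrium (Proposition 1).
- With dominance for every realization, no prior-free mechanism guarantees accuracy above $1/n$, for any $T$ (Proposition 2).
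- For two independent platforms with bounded densities, vanishing error on all priors with equal edges rules it out on every prior with unequal edges (Proposition 3).

All proofs are in the appendices.

**Related Work.** The closest work is [1], from which we take the delay model and the accuracy and fairness criteria. Berman [2] and Huang [3] study how attribution affects bidding and publisher behavior, rather than the timing of reports.

Linking many decisions to relax incentive constraints is due to Jackson and Sonnenschein [4], and Ball and Kattwinkel [5] give finite-sample guarantees. Their quotas are computed from the prior, so here they would again need the $\beta_i$ as inputs. With unknown distributions, Yin, Agrawal and Zeevi [6] obtain approximate incentive compatibility for prescribed shares, and Dai, Blanchard and Jaillet [7] use costly audits that reveal true values. Our advertiser has no way to verify a click time.

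One-sided misreporting is a case of partial verification [8], and the idea of deterring lies by random checks is studied in [9]. Our aim of exact truthfulness from finitely many tasks without a prior parallels Kong's in multi-task peer prediction [10], where the deviations and mechanisms are different.

## 2 Model and Preliminaries

### 2.1 Batched Attribution Model

There are $n\ge2$ platforms and $T$ conversions. As in [1], every platform has one click for each conversion, and times are measured relative to that conversion. The click vectors $\mathbf t^k=(t_i^k)_{i\in[n]}\in(-\infty,0]^n$, $k\in[T]$, are i.i.d. from a *prior* $\mathbf F$. It is a *product prior* if its $n$ coordinates are independent.

Platform $i$ chooses delays $\tau_i^k\ge0$, producing reports $r_i^k=t_i^k+\tau_i^k$. A report is *late* if it is positive. We write $\mathbf t_i,\boldsymbol\tau_i,\mathbf r_i$ for the platform's vectors over the batch.

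A *blind strategy* is a random vector $\boldsymbol\tau_i$ that is independent of the click times and of the other platforms' strategies. This describes a platform that learns conversion times only after the batch closes. The strategies in [1] correspond to the *constant* ones, which apply one fixed delay to every click. Section 5 allows adaptive strategies.

### 2.2 Attribution Mechanisms

A mechanism maps all the reports to credits $x_i^k\in[0,1]$, with $x_i^k=0$ if $r_i^k$ is late. Platform $i$ maximizes the expectation of its *share* $X_i=\frac1T\sum_kx_i^k$. Our mechanisms always satisfy $\sum_ix_i^k\le1$. Our impossibility results need only the weaker budget constraint $\mathbb E\sum_iX_i\le1$ of [1]. A mechanism is *prior-free* if its rule does not depend on $\mathbf F$.

**Definition 1.** A mechanism is *truthful under $\mathbf F$* if, whatever blind strategies its peers use, no platform can raise its expected share by replacing zero delay with another blind strategy.

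DSIC in the sense of [1] is stronger. It requires $X_i$ to be non-increasing in $\mathbf r_i$ pointwise.

Whenever we measure accuracy, we assume that the last click is almost surely unique. We define
$$\mathrm{ACC}(\mathbf F)=\mathbb E\Big[\frac1T\sum_{k,i}x_i^k\,\mathbb I\big[i=\arg\max\nolimits_jt_j^k\big]\Big],\qquad \mathrm{ERR}=1-\mathrm{ACC},$$
with truthful reports unless stated otherwise. Per conversion, the expected credit withheld from the true last platform is ERR. By the budget constraint, the expected credit given to the other platforms is at most ERR. Hence
$$|\mathbb EX_i-\beta_i(\mathbf F)|\le\mathrm{ERR}(\mathbf F).\tag{1}$$

### 2.3 Edges

The *edge* $\omega_i\le0$ is the supremum of the support of $t_i$. The edges coincide if every distribution reaches the conversion time. They also coincide if conversions take some minimum time, such as the length of an app download, that every platform's clicks can approach.

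To state rates, let $\alpha\ge1$, $0<c\le1$ and $L\ge1$. The class $\mathcal R(\alpha,c,L)$ consists of the product priors on $[-1,0]^n$ that have marginal densities at most $L$, a common edge $\omega$, and
$$\Pr[t_i\ge\omega-s]\ge cs^\alpha\qquad\text{for all }i\text{ and all }s\in[0,1].$$
Throughout, $u_+=\max\{u,0\}$ and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

## 3 Two Barriers

We first show that neither change to the formulation is enough alone. For a single conversion, the worst-case accuracy $a_n$ cannot be improved even by abandoning truthfulness.

**Proposition 1.** Let $T=1$ and $\varepsilon>0$. There is a product prior with identical marginals under which every mechanism, even one that knows the prior, has accuracy at most $a_n+\varepsilon$ in every pure or mixed Nash equilibrium.

The proof uses a truncated exponential prior, a close relative of the one used against the last-click rule in [1]. Under this prior, adding a delay has the same effect as conditioning on a later click.

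Conversely, batching does not help a prior-free mechanism that must be DSIC.

**Proposition 2.** For every $\varepsilon>0$ there are $L$ and $n$ priors in $\mathcal R(1,1,L)$ with the following property. For every $T$, every prior-free DSIC mechanism has accuracy at most $1/n+\varepsilon$ under one of them.

The reason is that such a mechanism cannot give a platform more credit when its clicks really become later.

## 4 The Edge-Audited Mechanism

We first specify how scores are turned into shares. Given $\eta\in(0,1)$, let
$$h(u)=\begin{cases}u,&u\ge\eta,\\ \eta\,e^{u/\eta-1},&u<\eta.\end{cases}$$
For a score vector $y$, put $\phi_j(y)=h(y_j-\mu)$, where $\mu=\mu(y)$ is the unique number for which $\sum_j\phi_j(y)=1$. This is Euclidean projection onto the simplex, with the cutoff at zero replaced by an exponential tail.

**Definition 2 (Edge-Audited Mechanism).** The parameters are $\eta$, a blur $\sigma\ge0$, an audit size $K\le T$ and a price $\Lambda>0$. Let $V$ be the set of platforms with no late report. Platforms outside $V$ receive nothing. For $j\in V$, define:

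- $H_j$, the fraction of conversions in which $j$ has the latest report in $V$, with ties broken by index;
- $W_j$, the expectation of that fraction after independent uniform noise on $[0,\sigma]$ is added to each report;
- $S_j$, the mean of the $K$ largest among $r_j^1,\dots,r_j^T$.

The shares are
$$X=\phi(W-\Lambda S).$$
In each conversion, the latest reporter $j\in V$ keeps $\min\{1,X_j/H_j\}$. The remainder is divided among $l\in V$ in proportion to $(X_l-H_l)_+$.

Since $\sum_j(H_j-X_j)_+=\sum_j(X_j-H_j)_+$, these credits produce the shares $X$. The mechanism never needs the arrival time of a late report.

We use two calibrations. The parameter $\kappa\ge1$ measures the side information to be tolerated, and $\kappa=1$ suffices for the model of Section 2.

- **Blurred EAM:** $\sigma>0$, $K=\lceil10\kappa/\eta\rceil$ and $\Lambda=\eta K/\sigma$.
- **Unblurred EAM:** $\sigma=0$, $K=\lceil60\kappa L/\eta\rceil$ and $\Lambda=\eta K$, where $L\geq1$.

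We always assume $T\ge K$. For blurred EAM with $\kappa=1$ and $\eta=\sigma=1/\ln T$, this holds for all $T\ge36$.

### 4.1 Truthfulness of EAM

We prove more than Definition 1 requires. An *environment* for platform $i$ is any joint law of $(\mathbf t_i,\boldsymbol\tau_i,\mathbf r_{-i})$ with $\mathbf t_i\le0\le\boldsymbol\tau_i$.

**Definition 3.** Let $P$ be the conditional law of $\mathbf t_i$ given $(\boldsymbol\tau_i,\mathbf r_{-i})$. The environment is *$\kappa$-blind* if, almost surely, $P(\theta B)\le\kappa P(B)$ for every Borel set $B$ and every swap $\theta$ of two coordinates. It is *$L$-smooth* if, under $P$, each coordinate given the others lies in $[-1,0]$ and has density at most $L$.

A product prior with blind strategies gives a 1-blind environment. For another example, suppose that, given the platform's information and its peers' reports, its click times are independent with densities within a factor $\gamma$ of one common density. This environment is $\gamma^4$-blind. The definition therefore covers bounded user-level signals, bounded drift and bounded dependence between platforms.

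**Theorem 1.** The inequality
$$\mathbb E\,X_i(\mathbf t_i+\boldsymbol\tau_i,\mathbf r_{-i})\le\mathbb E\,X_i(\mathbf t_i,\mathbf r_{-i})$$
holds for blurred EAM in every $\kappa$-blind environment. It holds for unblurred EAM in every $\kappa$-blind, $L$-smooth environment. In both cases it is strict if, with positive probability, $\boldsymbol\tau_i\ne0$ and some peer has no late report.

For the idea, let $A$ be the set of $K$ conversions with the latest *true* clicks of $i$. Any deviation raises $S_i$ by at least the mean delay on $A$, and blindness prevents the platform from avoiding $A$. The difficulty is that shares are bounded, so a platform with little to lose could gamble on escaping the audit. The exponential tail of $h$ bounds the value of every such gamble by an exponential moment. We show that this moment is at most one.

**Corollary 1.**

(a) Blurred EAM is truthful under every product prior. Unblurred EAM is truthful under every product prior on $[-1,0]^n$ with densities at most $L$. In both cases zero delay is the unique Nash equilibrium in blind strategies.

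(b) Under an arbitrarily correlated prior, zero delay in blurred EAM is a best blind response to any constant delays of the peers. In particular, it is dominant in the strategy space of [1].

### 4.2 Accuracy Analysis

Adding the same constant to all scores leaves the shares unchanged. The loss is therefore governed by $\operatorname{osc}(S)$, and the location of a common edge need not be known.

**Theorem 2.** Fix $n$ and $\kappa$, and let $T\to\infty$.

(a) Suppose the prior has a common edge $\omega$, and that $\Pr[t_i\ge\omega-s]\ge cs^\alpha$ for some $c,\alpha>0$, all $i$ and all small $s>0$. Then blurred EAM with $\eta=\sigma=1/\ln T$ has $\mathrm{ERR}\to0$.

(b) Unblurred EAM with $\eta=1/\ln T$ satisfies
$$\limsup\mathrm{ERR}\le60n\kappa L\,(\max\nolimits_i\omega_i-\min\nolimits_i\omega_i).$$
In particular, its error vanishes whenever the edges coincide.

(c) Let $\eta\le\frac c4(2nL)^{-\alpha}$. On $\mathcal R(\alpha,c,L)$, unblurred EAM satisfies
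$$\mathrm{ERR}\le61n^2\kappa L\Big(\frac K{cT}\Big)^{1/\alpha}+ne^{-2\eta^2T}.$$
For fixed $\eta$ this is $O(T^{-1/\alpha})$. For the same fixed $\eta$, blurred EAM with $\sigma=T^{-1/(2\alpha)}$ has error $O(T^{-1/(2\alpha)})$ on this class.

When $\alpha=1$, part (c) says that the expected *total* misplaced credit stays bounded as the batch grows. Taking $\eta=1/\ln T$ gives error $O((\ln T/T)^{1/\alpha})$ without knowledge of $\alpha$ or $c$.

### 4.3 Optimality of EAM

No mechanism with the incentive guarantee of unblurred EAM has a better rate. This holds even if only constant delays must be deterred.

**Theorem 3.** Fix $n\geq2$, $\alpha\ge1$, $0<c\le1$ and $L\ge2\alpha$. There is $c'>0$ such that the following holds for all large $T$. Consider a prior-free mechanism, which may depend on $\alpha,c,L$ and $T$. Suppose that no platform gains from a constant delay against truthful peers under any product prior on $[-1,0]^n$ with densities at most $L$. Then $\mathrm{ERR}(\mathbf F)\ge c'T^{-1/\alpha}$ for some $\mathbf F\in\mathcal R(\alpha,c,L)$.

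The proof observes that $T$ samples cannot exclude a gap of width about $T^{-1/\alpha}$ at the edge. A platform with such a gap can delay by that amount undetected, so it must be given the resulting credit anyway. The same reasoning explains the need for an edge condition.

**Proposition 3.** Let $\mathbf F^+$ be a prior obtained from $\mathbf F$ by moving platform 1's clicks later by $d$. Suppose a prior-free mechanism gives platform 1 no gain from the constant delay $d$ against truthful peers under $\mathbf F$. Then
$$\mathrm{ERR}(\mathbf F)+\mathrm{ERR}(\mathbf F^+)\ge\beta_1(\mathbf F^+)-\beta_1(\mathbf F).$$
In particular, let $n=2$, and consider a sequence of prior-free mechanisms that are truthful under all product priors on $[-1,0]^2$ with densities at most $L$. If its error vanishes on each such prior with equal edges, then its error has positive limit inferior on each such prior with unequal edges.

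For two platforms, the set of these priors on which unblurred EAM becomes fully accurate therefore cannot be enlarged.

### 4.4 Fairness of EAM

The fairness score of [1] is $\min_{i:\beta_i>0}\mathbb EX_i/\beta_i$. By (1), it tends to 1 whenever the error vanishes. PVM achieves a score of exactly 1 by taking the $\beta_i$ as inputs. EAM recovers them in the limit from the reports.

## 5 The Look-Ahead Mechanism

Suppose now that conversion times cannot be withheld until the batch closes. An *adaptive strategy* chooses $\tau_i^k$ as a function of $\mathbf t^1,\dots,\mathbf t^{k-1}$ and private randomness. Platforms do not see one another's delays. The argument for EAM no longer applies, because a platform may know that its $K$ latest clicks have already occurred. We instead validate each conversion with reports that come after it.

**Definition 4 (Look-Ahead Mechanism).** Fix $\sigma,\delta>0$ and $0<\eta\le1/n$, and let $m=\lfloor\eta T/2\rfloor$. Platform $j$ is *cleared at $k$* if $r_j^l\ge-\delta$ for some $l$ with $k<l\le\min\{k+m,T\}$.

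If all platforms are cleared at $k$, let $z_j^k$ be the probability that $j$ maximizes $\min\{r_j^k,0\}+\xi_j$, where the $\xi_j$ are independent and uniform on $[0,\sigma]$. Otherwise, let $z^k$ be uniform over the platforms that are not cleared. At the end of the batch, assign
$$x_j^k=\big(\eta+(1-n\eta)z_j^k\big)\prod_{l=1}^Tp(r_j^l),\qquad p(r)=e^{-(r+\delta)_+/\sigma}\,\mathbb I[r\le0].$$

**Theorem 4.** Under every prior, including correlated ones, zero delay is dominant in LAM among all adaptive strategies.

Suppose in addition that, for all $i$ and $s\in[0,1]$, we have $cs\le\Pr[t_i\ge-s]\le Ls$ with $c>0$, and the two latest clicks are within $s$ of each other with probability at most $Ls$. For $T\ge n^4$, the choice $\eta=\sigma=T^{-1/4}$ and $\delta=T^{-3/4}\ln^2T$ then gives $\mathrm{ERR}=O(T^{-1/4}\ln^4T)$.

Becoming cleared never helps a platform. A delay at $k$ can therefore pay only if one of its next $m$ clicks is near the conversion time. The current click is just as likely to be there as each of those, and in that case the delay is fined.

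## 6 Conclusion and Discussion

PVM is worst-case optimal for a single conversion among identical platforms, even against mechanisms that are not truthful. Over a batch, the platforms' uncertainty about conversion times becomes a substitute for verification. Under the edge conditions above, it yields exact truthfulness and vanishing error without a prior.

Several questions remain. Our constants are large and have not been optimized for small batches. If truthfulness is required under all product priors, the best error on $\mathcal R(\alpha,c,L)$ with $L\geq2\alpha$ lies between orders $T^{-1/\alpha}$ and $T^{-1/(2\alpha)}$, and we have not determined it. We also do not know the optimal rate against adaptive platforms. Finally, like [1], we assume that every platform has a click for every conversion, so that a missing report is evidence of delay. Our results do not cover the case in which a late report cannot be told apart from the absence of a click.

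## A Missing Proofs in Section 3

### A.1 Proof of Proposition 1

Let $a=n^{-1/(n-1)}$, define $d$ by $1-e^{-d}=a$, and take $M>d$. Give every platform the density $f(t)=e^{-t}/(e^M-1)$ on $[-M,0]$.

Fix an equilibrium. Let $\bar x_i(t)=\mathbb E[x_i(t+\tau_i,\mathbf r_{-i})]$ and $e_i=\int f\bar x_i$. The budget constraint gives $\sum_ie_i\le1$. Adding $d$ to the equilibrium delay is not profitable, so
$$e_i\ge\int_{-M}^0f(t)\,\bar x_i(t+d)\,dt\ge e^d\int_{-M+d}^0f(u)\,\bar x_i(u)\,du.$$
Thus the total expected credit for clicks later than $-M+d$ is at most $e^{-d}=1-a$. All clicks are at most $-M+d$ with probability $(a/(1-e^{-M}))^n$. Therefore
$$\mathrm{ACC}\le\Big(\frac a{1-e^{-M}}\Big)^n+1-a.$$
As $M\to\infty$, the right side tends to $a/n+1-a=a_n$. ∎

### A.2 Proof of Proposition 2

Let $\mathbf F^0$ be uniform on $[-1,0]^n$. Obtain $\mathbf F^i$ from it by giving platform $i$ the distribution function $(1+t)^L$, with $L\geq1$. Each $\mathbf F^i$ lies in $\mathcal R(1,1,L)$.

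Under $\mathbf F^0$, some platform $i$ has $\mathbb EX_i\le1/n$. We can couple $\mathbf F^i$ with $\mathbf F^0$ so that every click of $i$ is weakly later and all other clicks are unchanged. By DSIC, $\mathbb EX_i\le1/n$ under $\mathbf F^i$ as well. Under that prior, $i$ fails to be last with probability $(n-1)/(L+n-1)$. Hence
$$\mathrm{ACC}(\mathbf F^i)\le\frac1n+\frac{n-1}{L+n-1}.$$
Choosing $L$ large completes the proof. ∎

## B Missing Proofs in Section 4

### B.1 Two Lemmas

**Lemma 1.** For score vectors with at most $n$ coordinates, the map $\phi$ has the following properties.

(i) It is unchanged by adding a constant to all scores. Moreover, $\phi_i$ is non-decreasing in $y_i$ and non-increasing in every other score.

(ii) With at least two coordinates, $D=\partial\phi_i/\partial y_i$ lies in $(0,1]$ and satisfies $D(y+v)\le e^{\operatorname{osc}(v)/\eta}D(y)$.

(iii) With at least two coordinates, $\phi_i(y+z\mathbf e_i)-\phi_i(y)\le\eta D(y)(e^{z/\eta}-1)$ for all real $z$.

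(iv) For any probability vector $H$ and any $v$,
$$\sum_j\big(H_j-\phi_j(H+v)\big)_+\le n\operatorname{osc}(v)+\sum_j(\eta-H_j)_+.$$

*Proof.* The function $h$ is a $C^1$ bijection from $\mathbb R$ to $(0,\infty)$ with $h'>0$. So $\mu$ is well defined, $C^1$ and non-decreasing in each score. Adding a constant to all scores adds it to $\mu$. Together with $\sum_j\phi_j=1$, this gives (i).

For (ii), let $q_j=h'(y_j-\mu)\in(0,1]$. Implicit differentiation gives
$$D=\Big(\frac1{q_i}+\frac1{\sum_{j\ne i}q_j}\Big)^{-1}.$$
Adding $v$ changes $\mu$ by an amount in $[\min v,\max v]$, so each $y_j-\mu$ moves by at most $\operatorname{osc}(v)$. The function $\ln h'(u)=\min\{0,u/\eta-1\}$ is $1/\eta$-Lipschitz. Each $q_j$, and hence $D$, therefore changes by a factor of at most $e^{\operatorname{osc}(v)/\eta}$.

By (ii), $D(y+s\mathbf e_i)$ is at most $e^{s/\eta}D(y)$ for $s\ge0$ and at least $e^{s/\eta}D(y)$ for $s\le0$. Integrating from $0$ to $z$ gives (iii) for both signs of $z$.

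For (iv), assume by (i) that $\min v=0$, and note that $u\le h(u)\le\max\{u,\eta\}$. If $\mu\le\operatorname{osc}(v)$, then $\phi_j\ge H_j-\operatorname{osc}(v)$ for all $j$. Otherwise $\phi_j\le h(H_j)\le\max\{H_j,\eta\}$ for all $j$, and
$$\sum_j(H_j-\phi_j)_+=\sum_j(\phi_j-H_j)_+\le\sum_j(\eta-H_j)_+.\qquad∎$$

**Lemma 2.** Let $\pi$ be a random ordering of $[T]$. Suppose that swapping any two indices changes the probability of an ordering by a factor of at most $\Gamma\ge1$. Then, for $u_1,\dots,u_T\in[0,1]$ and $K\le T$,
$$\mathbb E\prod_{j=1}^K(1-u_{\pi(j)})\le\exp\Big(-\frac K{2\Gamma T}\sum_ku_k\Big).$$

*Proof.* Condition on any prefix of positive probability. Swapping two unused indices preserves the prefix, so their probabilities of coming next are within a factor $\Gamma$. The largest of these probabilities is at least $1/T$. Each is therefore at least $1/(\Gamma T)$.

Let $U$ be the sum of $u_k$ over the unused indices, and put $\gamma_j=j/(2\Gamma T)\le1/2$. We claim, for all prefixes at once, that the expected product over the next $j$ entries is at most $e^{-\gamma_jU}$. This is trivial for $j=0$.

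For the inductive step, let $u$ be the value at the next entry, so that $\mathbb Eu\ge U/(\Gamma T)$. Since $(1-u)e^{u/2}\le(1-u)/(1-u/2)\le1-u/2$, the expected product is at most
$$\mathbb E\big[(1-u)e^{-\gamma_{j-1}(U-u)}\big]\le e^{-\gamma_{j-1}U}\Big(1-\frac U{2\Gamma T}\Big)\le e^{-\gamma_jU}.$$
The empty prefix with $j=K$ gives the lemma. ∎

### B.2 Proof of Theorem 1

Condition on $(\boldsymbol\tau_i,\mathbf r_{-i})$, and abbreviate $t_k=t_i^k$ and $\tau_k=\tau_i^k$. If every peer has a late report, truthful reporting gives share 1, which is maximal. Assume from now on that some peer has no late report. Put
$$\lambda=\frac\Lambda{\eta K},\qquad\rho=\frac1T\sum_k\min\{1,\lambda\tau_k\}.$$
Thus $\lambda=1/\sigma$ in the blurred case and $\lambda=1$ in the unblurred case.

**Step 1: Reduction to an exponential moment.** Let $\pi$ order the conversions by decreasing $t_k$, breaking ties with independent uniform labels. Let $A$ be the set of its first $K$ entries. Let $y$ be the score vector when $i$ is truthful, and write $D=D(y)$.

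When $i$ deviates, we evaluate the formulas as if $i$ remained in $V$. This can only overstate its share.

Let $\Delta_k\ge0$ be the increase in the probability, over the noise, that $i$ wins conversion $k$. Put $\Delta=\frac1T\sum_k\Delta_k$. The deviation raises $W_i$ by $\Delta$ and lowers each other $W_j$ by at most $\Delta$. The $K$ largest reports sum to at least the reports indexed by $A$, so $S_i$ rises by at least $\frac1K\sum_{k\in A}\tau_k$.

By Lemma 1(i), the new share is at most $\phi_i(y+z\mathbf e_i)$ with $z=2\Delta-\frac\Lambda K\sum_{k\in A}\tau_k$. By Lemma 1(iii), the gain from deviating is at most
$$\eta D\,(Ge^{-b}-1),\qquad\text{where }G=e^{2\Delta/\eta},\quad b=\lambda\sum_{k\in A}\tau_k.\tag{2}$$
It remains to prove that $\mathbb E[DGe^{-b}]<\mathbb ED$ when $\rho>0$.

**Step 2: The audit.** Define a law on orderings by $Q(\pi_0)=\mathbb E[D\,\mathbb I[\pi=\pi_0]]/\mathbb ED$.

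Swapping two click times of $i$, together with their labels, swaps the corresponding indices in $\pi$. It leaves $S$ unchanged and moves each $W_j$ by at most $2/T$. By Lemma 1(ii), it changes $D$ by a factor of at most $e^{4/(\eta T)}$. By $\kappa$-blindness, $Q$ therefore satisfies the hypothesis of Lemma 2 with $\Gamma=\kappa e^{4/(\eta T)}$.

Apply that lemma with $u_k=1-e^{-\lambda\tau_k}\ge(1-1/e)\min\{1,\lambda\tau_k\}$. Since $(1-1/e)/2>0.316$,
$$\mathbb E[De^{-b}]\le e^{-0.316K\rho/\Gamma}\,\mathbb ED.\tag{3}$$

**Step 3: The blurred case.** The noise has density $1/\sigma$, so $\Delta_k\le\min\{1,\tau_k/\sigma\}$. Hence $G\le e^{2\rho/\eta}$ pointwise. Also $\eta T\ge\eta K\ge10\kappa$, which gives $\Gamma\le\kappa e^{0.4}$ and $0.316K/\Gamma\ge2.1/\eta$. By (3),
$$\mathbb E[DGe^{-b}]\le e^{-0.1\rho/\eta}\,\mathbb ED.$$

**Step 4: The unblurred case.** If some $\tau_k>1$, the platform is certainly late and gets 0, whereas its truthful share is positive. So assume that every $\tau_k\le1$. Then $\rho=\frac1T\sum_k\tau_k$. Note also that $\eta T\ge60$.

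Now $\Delta_k\in\{0,1\}$ depends on no click time other than $t_k$. It vanishes unless $t_k$ lies in the interval of length $\tau_k$ that ends at the latest report of a peer in $V$. Moreover,
$$G=\prod_k(1+\epsilon\Delta_k),\qquad\epsilon=e^{2/(\eta T)}-1\le\frac{2.07}{\eta T}.$$

Let $Z=De^{-b}$, and vary $t_k$ over $[-1,0]$ with everything else fixed. Then $\Lambda S_i$ moves by at most $\Lambda/K=\eta$, and each $W_j$ moves by at most $1/T$. The set $A$ changes by at most one exchange, so $b$ moves by at most 1. By Lemma 1(ii),
$$\sup\nolimits_{t_k}Z\le e^{2+2/(\eta T)}\inf\nolimits_{t_k}Z\le7.7\inf\nolimits_{t_k}Z.$$
Write $\mathbb E_k$ for expectation given the labels and all click times except $t_k$. Smoothness gives $\mathbb E_k[Z\Delta_k]\le7.7L\tau_k\,\mathbb E_kZ$.

The other factors of $G$ do not depend on $t_k$, so we can remove the factors one at a time:
$$\mathbb E[ZG]\le\prod_k(1+7.7\epsilon L\tau_k)\,\mathbb EZ\le e^{16L\rho/\eta}\,\mathbb EZ.$$
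Finally, $\Gamma\le\kappa e^{1/15}$, so $0.316K/\Gamma\ge17L/\eta$. By (3), $\mathbb E[DGe^{-b}]\le e^{-L\rho/\eta}\,\mathbb ED$.

In both cases the conditional expected gain is negative when $\boldsymbol\tau_i\ne0$. Averaging over the conditioning proves the theorem. ∎

### B.3 Proof of Corollary 1

(a) Under a product prior with blind strategies, $\mathbf t_i$ is i.i.d. and independent of $(\boldsymbol\tau_i,\mathbf r_{-i})$. The environment is thus 1-blind, and it is $L$-smooth under the density assumption. Theorem 1 gives truthfulness.

Zero delay always earns a positive share. In any equilibrium, every platform therefore belongs to $V$ with positive probability. Since $\boldsymbol\tau_i$ is independent of the peers' reports, the strict part of Theorem 1 forces $\boldsymbol\tau_i=0$ almost surely.

(b) Condition only on $\boldsymbol\tau_i$. Set $D=0$ when every peer has a late report, so that the bound (2) holds in all cases. If $\mathbb ED=0$, there is nothing to prove.

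Otherwise, note that with constant peer delays the rows $(t_i^k,\mathbf r_{-i}^k)$ are i.i.d. The quantity $D$ is invariant under permutations of the rows. So the law $Q$ in Step 2 is uniform, and (3) holds with $\Gamma=1$. Step 3 uses only a pointwise bound on $G$ and applies unchanged. ∎

### B.4 Proof of Theorem 2

**Step 1: A general bound.** With truthful reports, $V=[n]$, and the misplaced fraction of credit is at most $\sum_j(H_j-X_j)_+\le1$.

Let $g$ be the distance between the two latest clicks of a conversion. Let $N$ be the fraction of conversions with $g\le\sigma$. Noise can change the winner only in those conversions, so $|W_j-H_j|\le N$. Lemma 1(iv) with $v=W-H-\Lambda S$ gives
$$\mathrm{ERR}\le2n\Pr[g\le\sigma]+\mathbb E\min\{1,n\Lambda\operatorname{osc}(S)\}+\sum_j\mathbb E(\eta-H_j)_+.\tag{4}$$

**Step 2: Part (a).** The first term of (4) vanishes because $\sigma\to0$ and $g>0$ almost surely. The third is at most $n\eta\to0$.

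For the second, put $s=(2K/(cT))^{1/\alpha}$. The number of clicks of $j$ in $[\omega-s,\omega]$ is binomial with mean at least $2K$, and $K\to\infty$. With probability tending to one, every platform has at least $K$ such clicks, and then $\operatorname{osc}(S)\le s$. Both $K$ and $\Lambda$ are $O(\ln T)$, so $\Lambda s\to0$.

**Step 3: Part (b).** The first term of (4) is zero, and the third vanishes. Since $K/T\to0$, we have $S_j\to\omega_j$ in probability. Also $\Lambda\to60\kappa L$. Bounded convergence gives the claim.

**Step 4: Part (c).** Take $s=1/(2nL)$. Platform $j$ clicks in $[\omega-s,\omega]$ with probability at least $cs^\alpha$. Independently, no peer does so with probability at least $1/2$. Hence $\beta_j\ge2\eta$. By Hoeffding's inequality, the third term of (4) is at most $ne^{-2\eta^2T}$.

The variable $\omega-t_j$ is stochastically dominated by $(U/c)^{1/\alpha}$, with $U$ uniform on $[0,1]$. The $K$-th smallest of $T$ independent uniforms has mean $K/(T+1)$. Since $\alpha\ge1$, Jensen's inequality gives
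$$\mathbb E\operatorname{osc}(S)\le\sum_j\mathbb E[\omega-S_j]\le n\Big(\frac K{cT}\Big)^{1/\alpha}.$$
In the unblurred case $\Lambda\le61\kappa L$, which yields the stated bound.

In the blurred case, $\Pr[g\le\sigma]\le n^2L\sigma$ and $\Lambda\le11\kappa/\sigma$. Then (4) is $O(\sigma+T^{-1/\alpha}/\sigma)$, which is $O(T^{-1/(2\alpha)})$ for the stated $\sigma$. ∎

### B.5 Proof of Theorem 3

We describe priors by the lags $\ell_j=-t_j$. Let $\delta=(2T)^{-1/\alpha}$, and define three product priors:

- under $\mathbf F$, every lag has distribution function $s^\alpha$ on $[0,1]$;
- $\mathbf F'$ is $\mathbf F$ conditioned on $\ell_1\ge\delta$;
- $\mathbf F''$ is $\mathbf F'$ with $\ell_1$ reduced by $\delta$.

All densities are at most $\alpha/(1-\delta^\alpha)\le2\alpha$. Under $\mathbf F''$, for $0\le s\le1-\delta$,
$$\Pr[\ell_1\le s]=\frac{(s+\delta)^\alpha-\delta^\alpha}{1-\delta^\alpha}\ge s^\alpha.$$
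So $\mathbf F$ and $\mathbf F''$ belong to $\mathcal R(\alpha,c,L)$. Let $\varepsilon$ be the larger of the errors under these two priors.

A batch from $\mathbf F'$ is a batch from $\mathbf F$ conditioned on an event of probability $(1-\frac1{2T})^T\ge\frac12$. Under $\mathbf F$, the expected share that platform 1 receives from conversions in which it is not last is at most $\varepsilon$. This quantity is non-negative, so conditioning at most doubles its mean. Therefore
$$\mathbb E_{\mathbf F'}X_1\le\beta_1(\mathbf F')+2\varepsilon.$$
Under $\mathbf F'$, the constant delay $\delta$ produces exactly the truthful reports of $\mathbf F''$. The incentive assumption and (1) give
$$\mathbb E_{\mathbf F'}X_1\ge\mathbb E_{\mathbf F''}X_1\ge\beta_1(\mathbf F'')-\varepsilon.$$
Let $J(s)=(1-s^\alpha)^{n-1}$ be the probability that every peer's lag exceeds $s$. Combining the two bounds,
$$3\varepsilon\ge\beta_1(\mathbf F'')-\beta_1(\mathbf F')\ge\int_\delta^1\big(J(s-\delta)-J(s)\big)\,\alpha s^{\alpha-1}\,ds.$$
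Divide by $\delta$ and let $\delta\to0$. By Fatou's lemma, the right side has limit inferior at least $\int_0^1|J'(s)|\,\alpha s^{\alpha-1}ds>0$. Hence $\varepsilon\ge c'T^{-1/\alpha}$ for all large $T$. ∎

### B.6 Proof of Proposition 3

The delay $d$ under $\mathbf F$ produces the truthful reports of $\mathbf F^+$. By (1),
$$\beta_1(\mathbf F)+\mathrm{ERR}(\mathbf F)\ge\mathbb E_{\mathbf F}X_1\ge\mathbb E_{\mathbf F^+}X_1\ge\beta_1(\mathbf F^+)-\mathrm{ERR}(\mathbf F^+).$$

For the second claim, relabel so that $\omega_1<\omega_2$, and take $d=\omega_2-\omega_1$. Then $\mathbf F^+$ is in the stated class and has equal edges, so its error vanishes. It remains to show that $\beta_1(\mathbf F^+)-\beta_1(\mathbf F)=\Pr[t_1<t_2<t_1+d]$ is positive.

Since $t_2$ has no atoms, there is $u\in(\omega_1,\omega_2)$ with $\Pr[\omega_1<t_2<u]>0$. Since $u-d<\omega_1$, we also have $\Pr[t_1>u-d]>0$. These two events are independent, and together they imply $t_1<t_2<t_1+d$. ∎

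## C Missing Proofs in Section 5

### C.1 Proof of Theorem 4

**Step 1: One delay at a time.** Fix adaptive strategies for all platforms. The peers' reports do not depend on the strategy of $i$. Compare two strategies for $i$. The first follows the given strategy through conversion $k-1$ and is then truthful. The second follows it through conversion $k$ and is then truthful. It suffices to show, for each $k$, that the second is no better than the first.

Write the two shares as $PR$ and $P'R'$, where
$$P=\prod_lp(r_i^l),\qquad R=\eta+\frac{1-n\eta}T\sum_lz_i^l\ge\eta,$$
and primes refer to the second strategy. Let $u=\min\{1,\tau_i^k/\sigma\}$ and $I_l=\mathbb I[t_i^l\ge-\delta]$.

**Step 2: Pointwise bounds.** The two report profiles differ only in $r_i^k$.

- For $l>k$, $z^l$ is unchanged.
- For $l<k$, the only possible change is that $i$ becomes cleared at $l$. If all peers are cleared, $z_i^l$ was 1 before the change. If some peer is not, $z_i^l$ is 0 after it. In neither case does $z_i^l$ rise.
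- For $l=k$, $z_i^k$ rises by at most $u$, and only if $i$ is cleared at $k$.

Hence $R'-R\le\frac uT\sum_{k<l\le\min\{k+m,T\}}I_l$.

The function $p$ is non-increasing, and $p(t+\tau)\le e^{-\tau/\sigma}p(t)$ for $t\ge-\delta$. So $0\le P'\le P\big(1-(1-1/e)uI_k\big)$. Therefore
$$P'R'-PR=P'(R'-R)+(P'-P)R\le uP\Big(\frac1T\sum_{k<l\le\min\{k+m,T\}}I_l-(1-1/e)\,\eta I_k\Big).$$

**Step 3: Symmetry.** Condition on $\mathbf t^1,\dots,\mathbf t^{k-1}$ and the private randomness of $i$. Then $u$ is fixed, and $P$ is a symmetric function of the i.i.d. variables $t_i^k,\dots,t_i^T$. So $\mathbb E[PI_l]$ is the same for every $l\ge k$. The expected gain is at most
$$u\,\mathbb E[PI_k]\Big(\frac mT-(1-1/e)\eta\Big).$$
This is non-positive because $m/T\le\eta/2$, which proves dominance.

**Step 4: Accuracy.** Suppose all reports are truthful. For $k\le T-m$, all platforms are cleared except with probability at most $ne^{-cm\delta}$. The two latest clicks are more than $\sigma$ apart except with probability at most $L\sigma$. When both events occur, $z^k$ gives weight 1 to the true last platform. For each $j$,
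$$\mathbb E\Big[1-\prod_lp(t_j^l)\Big]\le\frac T\sigma\,\mathbb E(t_j+\delta)_+\le\frac{TL\delta^2}\sigma.$$
Adding these losses gives
$$\mathrm{ERR}\le n\eta+\frac mT+ne^{-cm\delta}+L\sigma+\frac{nTL\delta^2}\sigma.$$
For the stated parameters, $m\delta=(\frac12-o(1))\ln^2T$ and $T\delta^2/\sigma=T^{-1/4}\ln^4T$. The total is $O(T^{-1/4}\ln^4T)$. ∎
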